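\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newtheorem{SDP}{SDP}

\begin{document}
\title{Recovering planted cliques when the adversary crosses the cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Feige--Kilian model of the {\sc Planted Clique} problem, and in Khanna's block model, the adversary never adds an edge between the clique and the rest of the graph. We ask what happens when it does. Our adversary inspects $G(n,p)$, with $p$ constant, plants a $k$-clique wherever it likes, adds edges, and deletes any edges that are not inside the clique.

Suppose that each outside vertex gains at most $k^{1-\eps}$ neighbours in the clique. Alternatively, suppose that the added edges lie inside the blocks of a hidden partition, and no block holds more than a $1-\delta$ fraction of the clique. In both cases we compute in polynomial time a list that includes every maximal clique containing the planted one, provided $k\ge n^{1/2+\eps}$. If at most $n^{2-\eps}$ edges are added in total, then $k\ge c\sqrt n$ suffices. Here $\eps,\delta,c>0$ are arbitrary constants. A budget of $k^{1-o(1)}$ per vertex rules out polynomial lists, and going below $\sqrt n$ would improve the threshold of the fully random problem.

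\keywords{Planted cliques \and Semi-random models \and Sum-of-squares}
\end{abstract}

\section{Introduction}
The largest clique of an $n$-vertex graph is NP-hard to approximate within $n^{1-\eps}$ \cite{Has,Zuc}. A clique of size $\Omega(\sqrt n)$ planted in $G(n,1/2)$, on the other hand, can be found efficiently \cite{AKS}. Semi-random models \cite{FKil} hand a part of the input to an adversary, in order to learn how much of the randomness is really needed.

Khanna \cite{Kha} builds such a model from blocks. One block is the planted clique $S$. The other blocks are expanders, graphs of small maximum average degree, or random graphs. Different blocks are joined by random edges, and edges not inside $S$ may then be deleted. With boundedly many blocks, a semidefinite program (SDP) recovers $S$ at size $k=\Omega(\sqrt{np})$.

In this construction the clique is aligned with the blocks. If the blocks are communities in a network, there is no reason for a clique to respect them. This suggests the following question.
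\begin{quote}
\emph{Can the clique be found when it cuts across the blocks? More generally, may the adversarial graphs touch the clique, and how dense may they be?}
\end{quote}
Such a clique has adversarial edges in its cut $(S,V\setminus S)$. With two equal blocks that share $S$ evenly, the adversary owns half of the cut, and the algorithm is not told which half. The algorithms for the Feige--Kilian model \cite{BBKS,BKS,CSV,GW,MMT} are all analysed through the randomness of this cut. We show that the clique can still be found, essentially at the usual threshold.

\subsection{Notation}\label{sec:notation}
Throughout, $p\in(0,1)$, $\eps\in(0,1/4]$, $c>0$, $\delta\in(0,1)$ and the integer $t\ge1$ are fixed, $q=1-p$, and $n$ is large. Constants written as $C$ or hidden in $O(\cdot)$ may depend on the fixed parameters. Logarithms are natural, and w.h.p.\ means with probability $1-o(1)$.

Graphs have vertex set $V=[n]$ and are identified with their edge sets. We write $G[U]$ for an induced subgraph or a principal submatrix, and $\|\cdot\|$ for the spectral norm. For a tuple $I=(u_1,\dots,u_t)$, the set of its entries is $\bar I$, and $I-i$ is $I$ with position $i$ removed. For a tuple or a set $I$ we put $x_I=\prod_{u\in I}x_u$.

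Consider a system of polynomial equations that includes $x_v^2=x_v$ for every variable. A \emph{pseudo-expectation} of degree $D$ is a linear functional $\pE$ on polynomials of degree at most $D$ that has $\pE1=1$, is nonnegative on squares, and vanishes on multiples of the equations. If $I$ has length at most $t$ and $\pE x_I>0$, then $\pE[P\mid I]=\pE[x_IP]/\pE x_I$ is a pseudo-expectation of degree $D-2t$.

We write $P\preceq P'$ if $P'-P$ is a sum of squares plus multiples of the equations. This implies $\pE P\le\pE P'$ when all the terms have degree at most $D$. We use three standard facts.
\begin{enumerate}
\item[(F1)] We have $0\preceq x_v\preceq1$. Sums and products of polynomials $\succeq0$ are $\succeq0$.
\item[(F2)] If $\pm A_i\preceq P_i$ for all $i$, then $\pm\prod_iA_i\preceq\prod_iP_i$. This follows from the identity $2(P_1P_2-A_1A_2)=(P_1-A_1)(P_2+A_2)+(P_1+A_1)(P_2-A_2)$.
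\item[(F3)] Nonnegative univariate polynomials and nonnegative binary forms are sums of squares. With the weighted AM--GM inequality, this gives $|\pE Z^s|\le(\pE Z^r)^{s/r}$ for even $r$ and integers $1\le s\le r$.
\end{enumerate}

\subsection{Model}
\begin{definition}\label{def:model}
The input graph $G$ is produced in four steps. The adversary is computationally unbounded and sees the outcome of the first step.
\begin{enumerate}
\item (Random edges) Draw $R\sim G(n,p)$.
\item (Clique) The adversary picks a set $S$ of size $k$ and adds all pairs inside $S$.
\item (Overlay) The adversary picks a graph $F$ on $V$ and adds its edges.
\item (Deletions) The adversary removes any edges that are not inside $S$.
\end{enumerate}
\end{definition}
With no condition on $F$, this is the worst-case problem. Our condition concerns only the edges of $F$ in the cut.
\begin{definition}
A tuple $I\in S^t$ is \emph{free} if no vertex outside $S$ is adjacent in $F$ to all its entries. The \emph{effective size} of a nonempty set $A\subseteq S$ is
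\[
\ell_t(A)=\frac{|\{I\in A^t: I\text{ is free}\}|}{|A|^{t-1}}.
\]
\end{definition}
So $\ell_t(S)$ is $k$ times the fraction of tuples that are free. In the Feige--Kilian model and in the model of \cite{Kha}, we have $\ell_1(S)=k$. Without the random edges, a free tuple would reveal $S$ through its common neighbourhood. With them, it can have $\Omega(n)$ common neighbours.

Our main SDP uses the following constants. Let $\eta=\eps/10$, let $m$ be the least even integer with $m\ge5/\eta$, and let $r=(t+1)m$. Let $b$ be the least even integer with $b-1\ge4rt/\eta$. For a nonempty set $U\subseteq V$ put
\[
L_U=\sqrt{|U|}\,n^{\eta},\qquad Y_U=\sqrt{|U|}\,n^{\eta/2},\qquad
\tau=\frac{L_U}{4t|U|},\qquad \sigma=\frac{n^{-t}}2 .
\]
The program relaxes the search for a $\kappa$-clique in $U$ at Hamming distance $Y$ from a given set $T\subseteq U$.
\begin{SDP}\label{sdp:main}
The variable is a pseudo-expectation $\pE$ of degree $4rb$ for the following equations in $(x_v)_{v\in U}$:
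\begin{gather}
x_v^2=x_v,\qquad x_ux_v=0\quad(u\ne v,\ uv\notin G),\label{eq:clique}\\
\sum_{v\in U}x_v=\kappa,\qquad \sum_{v\in U\setminus T}x_v+\sum_{v\in T}(1-x_v)=Y.\label{eq:size}
\end{gather}
Writing $M_I=\pE x_I$, maximize the concave function
\[
\Phi=\sum_{I\in U^t}\min\Big\{M_I,\ 2\sigma+\tau\sum_{i=1}^tM_{I-i}\Big\}.
\]
\end{SDP}
We treat SDPs as solved exactly. Relaxing their semidefinite constraints and their optimality by $2^{-n}$ is harmless, because our certificates have coefficients of size $n^{O(1)}$ and we condition only when $M_I\ge\sigma$.

\subsection{Main Result}
The adversary can place $S$ inside the neighbourhood of another vertex, so $S$ need not be a maximal clique. We say that an algorithm \emph{list-recovers} $S$ if, given only $G$, it outputs a list of cliques that includes every maximal clique containing $S$. In particular, it finds a clique of size at least $k$.

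\begin{theorem}\label{thm:main}
For all fixed $p,t,\eps,c$ there is a deterministic polynomial-time algorithm with the following property. W.h.p.\ over $R$, it list-recovers $S$ for all choices of the adversary such that
\begin{enumerate}
\item[(a)] $\ell_t(S)\ge n^{1/2+\eps}$, or
\item[(b)] $\ell_t(S)\ge c\sqrt n$ and $|F|+k^2\le n^{2-\eps}$.
\end{enumerate}
Moreover, every clique containing $S$ then has at most $k+O(\log n)$ vertices.
\end{theorem}

The next two corollaries answer our question. Both assume that
\begin{equation}\label{eq:regime}
k\ge n^{1/2+\eps},\qquad\text{or}\qquad k\ge c\sqrt n\ \text{ and }\ |F|\le n^{2-\eps}.
\end{equation}

\begin{corollary}[Edges added to the cut]\label{cor:budget}
Assume \eqref{eq:regime}. If each vertex outside $S$ has at most $k^{1-\eps}$ $F$-neighbours in $S$, then w.h.p.\ $S$ can be list-recovered in polynomial time.
\end{corollary}

\begin{corollary}[A clique across hidden blocks]\label{cor:blocks}
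Assume \eqref{eq:regime}. Suppose that $V$ is partitioned into blocks, unknown to the algorithm, that each edge of $F$ lies inside a block, and that no block holds more than $(1-\delta)k$ vertices of $S$. Then w.h.p.\ $S$ can be list-recovered in polynomial time.

Suppose in addition that $S$ and the partition are independent of $R$, and that no block contains a clique of $G$ with more than $(1-\delta)k$ vertices. Then w.h.p.\ $S$ is the unique maximum clique of $G$, and it is recovered exactly.
\end{corollary}

The aligned case is obtained by making each vertex of $S$ its own block, and even there we gain. The low-degree blocks of \cite{Kha} have density at most $\gamma k$ with $\gamma<1/2$, and the bound on $k$ grows with the number of blocks. At $k=c\sqrt n$, Corollary~\ref{cor:blocks} allows any number of blocks and $\gamma$ of order $n^{1/2-\eps}$.

The hypotheses cannot be weakened much.
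\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item Let $\ell\le k\le n/2$. Finding an $\ell$-clique in $G(n-k+\ell,p)$ with a planted $\ell$-clique reduces to finding a $k$-clique in an instance with $\ell_t(S)\ge\ell$ and $|F|\le kn$.
\item Under the Exponential Time Hypothesis, no deterministic algorithm finds a $k$-clique in time $f(t)n^{o(t)}$ in all instances with $\ell_t(S)\ge n^{3/4}$.
\item For every integer $d\ge1$ and infinitely many $n$, there is an adversary with $k=n^{3/4}$ that gives each outside vertex $k^{1-1/(3d)}$ $F$-neighbours in $S$, and against which list-recovery with probability $1/2$ needs lists of size $n^{d/8}/2$.
\end{enumerate}
\end{proposition}
By the first part, replacing $c\sqrt n$ by $o(\sqrt n)$ in (b) would break the $\sqrt n$ barrier of the fully random problem, even if $k$ is much larger than $\sqrt n$. By the other two, the exponent of the running time has to grow with $t$ in Theorem~\ref{thm:main}, and with $1/\eps$ in Corollary~\ref{cor:budget}.

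\subsection{Related Work}
\paragraph{Planted models.}
The problem goes back to Jerrum \cite{Jer} and Ku\v{c}era \cite{Kuc}. Alon, Krivelevich and Sudakov \cite{AKS} reach $k=c\sqrt n$, and constant-degree sum-of-squares fails at $k=n^{1/2-\eps}$ \cite{BHK}. At $k=\Omega(\sqrt n)$, Feige and Krauthgamer \cite{FKra} allow deletions, and Feige and Grinberg \cite{FG} allow $S$ to depend on the random graph. Neither allows an overlay.

\paragraph{Semi-random models with a random cut.}
In the Feige--Kilian model \cite{FKil}, the graph on $V\setminus S$ is arbitrary. The threshold was brought down to about $n^{2/3}$ in \cite{CSV,MMT}, and to $n^{1/2+\eps}$ by Buhai, Kothari and Steurer \cite{BKS}, whose work is the closest to ours. Without deletions in the cut, B\l{}asiok et al.\ \cite{BBKS} reach $O(\sqrt n\log^2n)$, and Guruswami and Wang \cite{GW} reach $O(\sqrt{n\log n})$. The table compares the guarantees for constant $p$.

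\begin{center}\small
\begin{tabular}{|l|l|l|l|l|}\hline
 & Size $k$ & Added outside $S$ & Added to the cut & Deletions\\\hline
\cite{FKra} & $C\sqrt n$ & nothing & nothing & yes\\
\cite{Kha} & $C\sqrt{n\cdot\#\text{blocks}}$ & restricted blocks & nothing & yes\\
\cite{BKS} & $n^{1/2+\eps}$ & anything & nothing & yes\\
\cite{GW} & $C\sqrt{n\log n}$ & anything & nothing & not in the cut\\\hline
Cor.~\ref{cor:budget} & $n^{1/2+\eps}$ & anything & $k^{1-\eps}$ per $w\notin S$ & yes\\
Cor.~\ref{cor:budget} & $c\sqrt n$ & $n^{2-\eps}$ edges & $k^{1-\eps}$ per $w\notin S$ & yes\\\hline
\end{tabular}
\end{center}

Our lists are longer than the $(1+o(1))n/k$ of \cite{BBKS,BKS,GW}, as Proposition~\ref{prop:lower} requires, and our exponents are larger. We do not cover two cases treated in \cite{Kha}: vanishing $p$, and dense expander blocks of linear size when $k=\Theta(\sqrt n)$.

\paragraph{Models with edges added to the cut.}
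Ames and Vavasis \cite{AV} allow a small multiple of $k^2$ adversarial edges when there are no random ones. G\"obel, Ruff and Schiller \cite{GRS} recover many randomly placed, overlapping cliques of size $k\gg\sqrt{n\log n}$, and they get approximate recovery under a small multiple of $k^2$ corruptions. Their random overlaps may have constant density, so the results are incomparable with ours. At $k=c\sqrt n$ we allow about $k^{3-\eps}$ adversarial edges in the cut. Hidden partitions with arbitrary parts and random edges between the parts were studied for partitioning problems in \cite{MMV}. We know of no earlier algorithm for a clique that crosses such a partition.

\subsection{Proof Idea}
The analysis in \cite{BKS} certifies that the cut has no biclique with $n^{\eps}$ vertices in $S$ and about $k$ outside. In our model this is false, since the adversary can join the same $k^{1-\eps}$ vertices of $S$ to everything.

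We certify a statement about $R$ alone. A \emph{character} is the entrywise product of at most $t$ rows of the centred adjacency matrix of $R$. We show by sum-of-squares that a large vertex set is biased on only $n^{O(\eta)}$ characters. This resembles Chang's lemma \cite{Cha}. If a clique contains a free tuple $I$ and many vertices outside $S$, then those vertices are biased on a character supported in $I$. So every free tuple of a wrong clique meets a small exceptional set.

The objective $\Phi$ forces the opposite behaviour. For many free tuples, each entry has weight at least $\tau$ after conditioning on the other entries. Counting shows that conditioning on one of these tuples must nearly isolate $S$. We repeat this step a constant number of times to reduce the error.

The certificate loses a factor $n^\eta$. To reach $c\sqrt n$, we first use a second SDP to find a set $U$ of size $n^{1-\Omega(\eps)}$ that keeps most of the effective size, up to logarithmic factors. The adversary influences $U$, so we prove the certificate for all sets $U$ at once.

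Several tools are borrowed. Spreading out a pseudo-expectation and then conditioning comes from list-decodable learning \cite{KKK,RY} and from \cite{BKS}. So does the use of products of rows in certificates \cite{BKS}. Our uniform bound on these products is related to the isometry properties in \cite{BBKS,GW}, and we prove it by Maurey's sampling method, as in \cite{RV}. Guessing a few vertices to handle small $c$ is from \cite{AKS}, and the final branching step is from \cite{FG}.

\subsection{Action of the Adversary}
Let $H$ be the symmetric matrix with zero diagonal that has $H_{uw}=1$ if $uw\in R$ and $H_{uw}=-p/q$ otherwise. Its entries have mean zero and absolute value at most $1/q$. For a set $J$ put $H_J(w)=\prod_{u\in J}H_{uw}$. We say that $w\notin J$ \emph{misses} $J$ if no edge of $R$ joins $w$ to $J$. Freeness is used only through the next lemma.

\begin{lemma}\label{lem:adv}
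Let $I$ be free, and let $w\notin S$ be adjacent in $G$ to all of $\bar I$. Then $w$ does not miss $\bar I$, and
\[
\sum_{\emptyset\ne J\subseteq\bar I}(-1)^{|J|+1}H_J(w)=1 .
\]
\end{lemma}
\begin{proof}
Some $u\in\bar I$ has $uw\notin F$. This edge of $G$ is not inside $S$, so it belongs to $R$. Hence $\prod_{u\in\bar I}(1-H_{uw})=0$, and we expand the product.\qed
\end{proof}

\subsection{Organization}
Section~\ref{sec:recovery} gives the algorithm and proves Theorem~\ref{thm:main} and its corollaries, using two statements about the random graph. These are proved in Appendix~\ref{sec:analysis}. Appendix~\ref{sec:lower} proves Proposition~\ref{prop:lower}.

\section{Recovering the planted clique}\label{sec:recovery}
Put $a=\lceil32tq^{-t}\log n\rceil$ and $\lambda=c\sqrt n/(20t)$. A \emph{packing} is a family of pairwise disjoint nonempty vertex sets, each of size at most $t$.

\begin{lemma}\label{lem:random}
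There is a constant $j_0$ such that w.h.p.\ the following hold.
\begin{enumerate}
\item For every packing of $s\ge a$ sets, fewer than $a$ vertices outside its union miss at most $q^ts/2$ of the sets.
\item For every packing of $j_0$ sets, let $N$ consist of the vertices outside its union that miss none of the sets. Then $\|H[N]\|\le\lambda$.
\end{enumerate}
\end{lemma}

Given $U$, we always write $A=U\cap S$ and $W=U\setminus S$. Let $\mathcal J$ be the family of nonempty subsets of $A$ of size at most $t$. Given also $Y$, define the linear forms
\[
y=\sum_{w\in W}x_w,\qquad \phi_J=\frac1{2Y}\sum_{w\in W}H_J(w)\,x_w\quad(J\in\mathcal J).
\]
They appear only in the analysis. The next proposition is the certificate.

\begin{proposition}\label{prop:bias}
W.h.p.\ the following holds for all choices of the adversary and all $T\subseteq U\subseteq V$ with $U\ne\emptyset$ and $Y:=|T\sd A|\ge Y_U$. Every pseudo-expectation of degree at least $3rb$ for \eqref{eq:clique}--\eqref{eq:size} satisfies
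\[
\sum_{J\in\mathcal J}\pE\,\phi_J^b\le n^{\eta}.
\]
\end{proposition}

From now on $R$ is a graph for which both statements hold. Call $U$ \emph{good} if $A\ne\emptyset$ and $\ell_t(A)\ge L_U$.

\begin{lemma}\label{lem:packing}
For nonempty $A\subseteq S$, a set of $s$ vertices meets at most $ts|A|^{t-1}$ tuples of $A^t$. Consequently, $A^t$ contains at least $\ell_t(A)/t^2$ pairwise disjoint free tuples.
\end{lemma}
\begin{proof}
The first claim is a union bound over the positions. A maximal family of $s$ disjoint free tuples covers at most $ts$ vertices, and these meet every free tuple. Hence $t^2s\ge\ell_t(A)$.\qed
\end{proof}

\subsection{Finding a good set}
\begin{lemma}\label{lem:local}
We can compute in polynomial time a family $\mathcal U$ of nonempty sets that has a good member whenever (a) or (b) holds.
\end{lemma}
\begin{proof}
We put $V$ into $\mathcal U$, which settles (a). Next we try every set $X$ of at most $tj_0$ vertices. Let $V_X$ consist of the vertices outside $X$ that are adjacent in $G$ to all of $X$. We solve the following program, a soft form of the dual of the theta function.
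\begin{SDP}\label{sdp:local}
Minimize $\sum_{uv\in G[V_X]}(1-Q_{uv})$ over symmetric matrices $Q$ indexed by $V_X$ that have zero diagonal, entries in $[-p/q,1]$, and $\|Q\|\le\lambda$.
\end{SDP}
Let $\Gamma$ be the set of edges of $G[V_X]$ with $Q_{uv}\le3/4$. Repeatedly remove a vertex $v$ of minimum degree from $\Gamma$, and let $O_v$ be its neighbourhood at that moment. Then $|O_v|\le\sqrt{2|\Gamma|}$, and every edge $uv\in\Gamma$ has $u\in O_v$ or $v\in O_u$. We add all nonempty unions $O_{v_1}\cup\dots\cup O_{v_t}$ to $\mathcal U$.

Assume (b) and write $\ell=\ell_t(S)$. By Lemma~\ref{lem:packing}, one of our sets $X$ is the union of $j_0$ disjoint free tuples. For this $X$ we have $S\setminus X\subseteq V_X$. Lemmas~\ref{lem:adv} and~\ref{lem:random} give $\|H[V_X\setminus S]\|\le\lambda$, so this matrix, padded with zeros, is feasible. An edge touching $S$ costs $1$. Any other edge costs $0$ if it is in $R$, and otherwise it is in $F$ and costs $1/q$. The optimum is therefore at most $kn+|F|/q=O(n^{2-\eps/2})$. Hence $|\Gamma|=O(n^{2-\eps/2})$ and $|O_v|=O(n^{1-\eps/4})$.

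Let $K\subseteq S\setminus X$ have at least $5\lambda$ vertices. Since $K$ is a clique,
\[
\frac{|K|^2}5\ \ge\ \lambda|K|\ \ge\ \sum_{u,v\in K}Q_{uv}\ \ge\ \frac34|K|(|K|-1)-\frac2q\,|\Gamma[K]| .
\]
So $|\Gamma[K]|\ge q|K|^2/4$, and some $O_v$ contains a $q/4$ fraction of $K$. Applying this repeatedly to the uncovered part of $S\setminus X$, we find $s=O(\log n)$ sets $O_v$ that cover all but $5\lambda+tj_0\le\ell/(2t)$ vertices of $S$.

By Lemma~\ref{lem:packing}, at least $\ell k^{t-1}/2$ free tuples avoid the uncovered vertices. Some product $O_{v_1}\times\dots\times O_{v_t}$ contains an $s^{-t}$ fraction of them. The corresponding union $U$ has
\[
\ell_t(A)\ge\frac{\ell}{2s^t}=\Omega\Big(\frac{\sqrt n}{\log^tn}\Big)
\qquad\text{and}\qquad L_U=O\big(n^{1/2-\eps/8+\eps/10}\big),
\]
so it is good.\qed
\end{proof}

\subsection{Reducing the error}
In this subsection $U$ is good, $\kappa=|A|$, $T\subseteq U$, and $Y=|T\sd A|\ge Y_U$. Evaluation at the indicator of $A$ is then feasible for SDP~\ref{sdp:main}. Let $\pE$ be an optimal solution. Call $I\in U^t$ \emph{saturated} if
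\[
M_I\ge\sigma+\tau\sum_{i=1}^tM_{I-i},
\]
and for such $I$ put $T_I=\{v\in U:\pE[x_v\mid I]>1/2\}$.

\begin{lemma}\label{lem:saturated}
At least $L_U\kappa^{t-1}/2$ free tuples of $A^t$ are saturated.
\end{lemma}
\begin{proof}
Mix $\pE$, with weight $1-\sigma$, and evaluation at the indicator of $A$, with weight $\sigma$. Every term of $\Phi$ keeps at least $1-\sigma$ times its value.

Now let $I\in A^t$ be unsaturated. Its old term is $M_I$. The new first argument of its minimum is
\[
(1-\sigma)M_I+\sigma\le2\sigma+(1-\sigma)\tau\sum_iM_{I-i},
\]
which is at most the new second argument. So its new term is $(1-\sigma)M_I+\sigma$. If $s$ tuples of $A^t$ are unsaturated, optimality gives $\Phi\ge(1-\sigma)\Phi+\sigma s$, that is, $s\le\Phi$.

By \eqref{eq:size} we have $\sum_{I'\in U^{t-1}}M_{I'}=\kappa^{t-1}$. Bounding each minimum by its second argument,
\[
s\le\Phi\le1+\tau t|U|\kappa^{t-1}=1+L_U\kappa^{t-1}/4\le L_U\kappa^{t-1}/2 .
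\]
Since $U$ is good, $A^t$ has at least $L_U\kappa^{t-1}$ free tuples.\qed
\end{proof}

\begin{lemma}\label{lem:refine}
Some saturated tuple $I$ satisfies $|T_I\sd A|\le n^{-\eta/(3b)}\,Y$.
\end{lemma}
\begin{proof}
Put $\theta=n^{-\eta/(2b)}$ and $\beta=(\theta/2^{t+1})^b=\Omega(n^{-\eta/2})$. We claim that some saturated $I$ has $\pE[y\mid I]\le\theta Y$.

Suppose not, and let $I=(u_1,\dots,u_t)\in A^t$ be free and saturated. For each $w\in W$, either $\pE[x_Ix_w]=0$ by \eqref{eq:clique}, or Lemma~\ref{lem:adv} applies to $w$. Summing over $w$,
\[
\theta Y<\pE[y\mid I]=2Y\sum_{\emptyset\ne J\subseteq\bar I}(-1)^{|J|+1}\,\pE[\phi_J\mid I].
\]
So some nonempty $J\subseteq\bar I$ has $|\pE[\phi_J\mid I]|\ge\theta/2^{t+1}$, and then $\pE[\phi_J^b\mid I]\ge\beta$ by (F3). Choose a position $i$ with $u_i\in J$. We have $x_I\phi_J^b\preceq x_{I-i}\phi_J^b$, so saturation gives
\begin{equation}\label{eq:heavy}
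\pE[\phi_J^b\mid I-i]\ \ge\ \beta\,\frac{M_I}{M_{I-i}}\ \ge\ \beta\tau .
\end{equation}

There are at most $t\kappa^{t-1}$ choices for the pair $(i,I-i)$. Fix one, and apply Proposition~\ref{prop:bias} to $\pE[\,\cdot\mid I-i]$. At most $n^\eta/(\beta\tau)$ sets $J$ satisfy \eqref{eq:heavy}, and $u_i$ lies in one of them. Together with Lemma~\ref{lem:saturated}, this gives
\[
\frac{L_U\kappa^{t-1}}2\le t\kappa^{t-1}\cdot\frac{t\,n^\eta}{\beta\tau}.
\]
Since $L_U\tau=n^{2\eta}/(4t)$, we get $n^{2\eta}=O(n^{3\eta/2})$. This contradiction proves the claim.

For the tuple $I$ of the claim, the numbers $z_v=\pE[x_v\mid I]$ lie in $[0,1]$ and sum to $|A|$. Hence $\sum_{v\in A}(1-z_v)=\sum_{w\in W}z_w\le\theta Y$. Each vertex of $T_I\sd A$ contributes at least $1/2$ to one of these two sums. So $|T_I\sd A|\le4\theta Y\le n^{-\eta/(3b)}Y$.\qed
\end{proof}

\subsection{Completing the clique}
For $T\subseteq U$, let $\widehat T$ be the set of all $v\in V$ that have at most $Y_U$ non-neighbours in $T\setminus\{v\}$.

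\begin{lemma}\label{lem:clean}
Let $U$ be good and $|T\sd A|\le Y_U$. Then $\widehat T$ includes every clique containing $S$, and $|\widehat T\setminus S|<a$.
\end{lemma}
\begin{proof}
If $v$ lies in a clique containing $S$, then its non-neighbours in $T$ belong to $T\setminus A$. So $v\in\widehat T$.

By Lemma~\ref{lem:packing}, $A^t$ contains $s\ge L_U/t^2\ge a$ disjoint free tuples. A vertex $w\in\widehat T\setminus S$ has at most $2Y_U$ non-neighbours in $A$. By Lemma~\ref{lem:adv}, it misses at most $2Y_U\le q^ts/2$ of these tuples. Now apply the first part of Lemma~\ref{lem:random}.\qed
\end{proof}

To \emph{branch} on a vertex set, we output it if it is a clique. Otherwise we pick two non-adjacent vertices in it and recurse twice, deleting one of them each time.

\begin{algorithm}[H]
\caption{List-recovery of $S$.}\label{alg}
\begin{algorithmic}[1]
\Require The graph $G$.
\Ensure A list of cliques.
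\State Compute the family $\mathcal U$ of Lemma~\ref{lem:local}.
\For{$U\in\mathcal U$ and $\kappa\in[n]$}
 \State $\mathcal T\gets\{\emptyset\}$.
 \For{$\lceil3b/\eta\rceil$ rounds}
  \For{each $T$ that is in $\mathcal T$ when the round starts, and each $Y\in[n]$}
   \State If SDP~\ref{sdp:main} is feasible, solve it and add $T_I$ to $\mathcal T$ for all saturated $I$.
  \EndFor
 \EndFor
 \State For each $T\in\mathcal T$, branch on $\widehat T$ to depth $a$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:main}]
There are constantly many rounds, each multiplies $|\mathcal T|$ by at most $n^{t+1}+1$, and $2^a=n^{O(1)}$. So Algorithm~\ref{alg} runs in polynomial time.

Consider a good $U\in\mathcal U$ and $\kappa=|A|$. The distance from $A$ to the nearest member of $\mathcal T$ starts at $\kappa\le n$. By Lemma~\ref{lem:refine}, each round shrinks it by a factor $n^{\eta/(3b)}$ as long as it is at least $Y_U$. So in the end some $T\in\mathcal T$ satisfies the hypothesis of Lemma~\ref{lem:clean}.

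Let $K\supseteq S$ be a maximal clique. Then $K\subseteq\widehat T$, and so $|K|<k+a$. Of any two non-adjacent vertices, at least one is outside $K$. The branch that always deletes such a vertex reaches a clique containing $K$ in fewer than $a$ steps. By maximality, this clique is $K$.\qed
\end{proof}

\begin{proof}[of Corollaries~\ref{cor:budget} and~\ref{cor:blocks}]
For Corollary~\ref{cor:budget}, take $t=\lceil3/\eps\rceil$. The fraction of tuples that are not free is at most $nk^{-\eps t}\le n/k^3$, so $\ell_t(S)\ge k/2$. For Corollary~\ref{cor:blocks}, two vertices in different blocks have no common $F$-neighbour, so $\ell_2(S)\ge\delta k$.

In both cases apply Theorem~\ref{thm:main} with $\eps/2$ in place of $\eps$ and a smaller $c$. If $k\ge n^{1/2+\eps}$, then (a) holds. Otherwise $k^2\le n^{3/2}$, and (b) holds by \eqref{eq:regime}.

It remains to prove exact recovery. Each $w\notin S$ has at least $\delta k$ vertices of $S$ outside its block. By independence and the Chernoff bound, w.h.p.\ every such $w$ is non-adjacent to at least $q\delta k/2$ of them in $R$, and hence in $G$.

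Suppose that $K\ne S$ is a clique with $|K|\ge k$. It contains some $w\notin S$, so $|K\setminus S|\ge|S\setminus K|\ge q\delta k/2$. Collect blocks one at a time until they hold at least $\delta k/2$ vertices of $K$. No block holds more than $(1-\delta)k$ of them, so the remaining blocks also hold at least $\delta k/2$. One of these two groups contains at least $q\delta k/4$ vertices of $K\setminus S$. Their edges to the part of $K$ in the other group all belong to $R$. So $R$ contains a biclique with both sides of size $\Omega(\sqrt n)$, which has probability $o(1)$ by a union bound. Thus $S$ is the unique maximum clique, and it is the largest clique on the list.\qed
\end{proof}

\section{Conclusion and Future Work}
The cut of a planted clique does not have to be a subgraph of a random graph. It is enough that many tuples of clique vertices have no common neighbour among the added edges.

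Khanna \cite{Kha} asks for exact recovery at $k=\Omega(\sqrt n)$, under deletions, when all $k$-sets outside $S$ have average degree at most $\gamma k$. Fix $\gamma<1$ and choose $\delta$ with $(1-\delta)^2>\gamma$. Corollary~\ref{cor:blocks}, with $V\setminus S$ as one block, achieves this under the further assumption that at most $n^{2-\eps}$ edges were added to the random graph. We do not know how to remove that assumption, or the factor $n^\eps$ in Theorem~\ref{thm:main}(a).

\appendix
\section{Analysis}\label{sec:analysis}
We first collect the facts about $R$. We then bound the terms that arise in the certificate, and combine the bounds to prove Proposition~\ref{prop:bias}.

\subsection{Properties of the random graph}
\begin{proof}[of Lemma~\ref{lem:random}]
Fix a packing. A vertex outside its union misses a given set with probability at least $q^t$, and all these events are independent.

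For the first part, the Chernoff bound shows that a vertex misses at most $q^ts/2$ sets with probability at most $e^{-q^ts/8}$. There are at most $n^{ts}$ packings of $s$ sets. So the failure probability is at most
\[
\sum_{s\ge a}n^{ts}\,n^a\,e^{-aq^ts/8}\le\sum_{s\ge a}n^{ts+s-4ts}=o(1).
\]

For the second part, put $n_0=2(1-q^t)^{j_0}n$. Then $|N|\le n_0$ with probability $1-e^{-\Omega(n)}$. Condition on $N$, which depends only on the pairs that touch the packing. We use the following bound \cite[Corollary~4.4.8]{Ver}. A symmetric matrix of order at most $n_0$, with independent mean-zero entries bounded by $1/q$ on and above the diagonal, has norm at most $C_0\sqrt{n_0}/q$ with probability at least $1-4e^{-n_0}$. Here $C_0$ is an absolute constant. Choose $j_0$ so that $C_0\sqrt{n_0}/q\le\lambda$, and take a union bound over at most $n^{tj_0}$ packings.\qed
\end{proof}

Let $\Omega=\{1,-p/q\}$. Let $\xi=(\xi_u)$ have independent coordinates in $\Omega$, each equal to $1$ with probability $p$. Write $H_w=(H_{uw})_u$. For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients.

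\begin{lemma}\label{lem:sample}
Fix $d\ge1$. W.h.p.\ the following holds for all disjoint $A,W\subseteq V$. If $f$ is a polynomial of degree at most $d$ in variables indexed by $A$, and $f\ge0$ on $\Omega^A$, then
\[
\sum_{w\in W}f(H_w)\le C\sqrt{|W|\log n}\;\|f\|_1+Cn^4\,\E f(\xi).
\]
\end{lemma}
\begin{proof}
Monomials of degree at most $d$ are bounded by $B=q^{-d}$ on $\Omega^V$. An \emph{$s$-average} is an average of $s$ such monomials, each with a sign. There are at most $(2(n+1)^d)^s\le n^{2ds}$ of them. For an $s$-average $g$, let $\alpha_g$ be the least number with $\Pr[g(\xi)>\alpha_g]\le2n^{-2}$.

As $w$ ranges over the vertices whose variables do not occur in $g$, the values $g(H_w)$ are independent copies of $g(\xi)$. The probability that at least $(2d+2)s$ of them exceed $\alpha_g$ is at most $(2/n)^{(2d+2)s}$. The sum of this bound over all $s\ge1$ and all $g$ is $o(1)$. We assume that none of these events occurs.

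Now take $A$, $W\ne\emptyset$ and $f$, scaled so that $\|f\|_1=1$. If $\E f(\xi)\ge n^{-3}$, the trivial bound $Bn$ suffices. So assume $\E f(\xi)<n^{-3}$. We claim that for all $\rho\ge1/n$,
\begin{equation}\label{eq:tail}
|\{w\in W:f(H_w)>3\rho\}|\le C\rho^{-2}\log n .
\end{equation}

The set is empty if $\rho>B$, so let $\rho\le B$ and $s=\lceil8B^2\rho^{-2}\log n\rceil$. Sample $s$ monomials of $f$ independently, with probabilities given by the absolute values of their coefficients. Attach the signs of the coefficients, and let $g$ be the average. At each point of $\Omega^A$, Hoeffding's inequality gives $|g-f|\le\rho$ with probability at least $1-2n^{-4}$. By a union bound and Markov's inequality, some outcome $g$ satisfies
\[
|g(H_w)-f(H_w)|\le\rho\ \text{ for all }w\in W,\qquad
\Pr_\xi\big[|g(\xi)-f(\xi)|>\rho\big]\le n^{-2}.
\]
Since $f\ge0$, we also have $\Pr[f(\xi)>\rho]\le n^{-3}/\rho\le n^{-2}$. Hence $\alpha_g\le2\rho$. Every $w$ counted in \eqref{eq:tail} lies outside $A$ and has $g(H_w)>2\rho$. So there are fewer than $(2d+2)s$ of them, which proves \eqref{eq:tail}.

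Finally, put $\rho_0=\sqrt{(\log n)/|W|}\ge1/n$. Integrating the tail,
\[
\sum_{w\in W}f(H_w)\le3\rho_0|W|+3\int_{\rho_0}^\infty C\rho^{-2}\log n\,d\rho=O\big(\sqrt{|W|\log n}\big).
\]
\qed
\end{proof}

\subsection{Bounding the SDP terms}
Assume the conclusion of Lemma~\ref{lem:sample} for $d=rt$, and take $U,T,Y,\pE$ as in Proposition~\ref{prop:bias}. Each certificate below is a combination of products of at most $r$ certificates of degree at most $2b$, with at most one further factor of degree $2$. So degree $3rb$ suffices.

By \eqref{eq:size} and (F1), we have $\sum_{w\in W\setminus T}x_w\preceq Y$. Also $|W\cap T|\le|T\sd A|=Y$. Hence $y\preceq2Y$, and the weights $\mu_w=x_w/(2Y)$ satisfy
\begin{equation}\label{eq:mu}
\mu_w\succeq0,\qquad\sum_{w\in W}\mu_w\preceq1,\qquad
\pm\phi_J=\pm\sum_{w\in W}\mu_wH_J(w)\preceq q^{-t}.
\end{equation}
For $z\in\mathbb R^A$ define
\[
\Psi=\sum_{J\in\mathcal J}\phi_J^b,\qquad Z=1+\Psi,\qquad
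h_z=\sum_{J\in\mathcal J}\phi_J^{b-1}z_J,\qquad f(z)=\pE\,h_z^r .
\]
As $r$ is even, $f$ is nonnegative. It is a polynomial of degree at most $rt$, since
\begin{equation}\label{eq:expand}
f(z)=\sum_{J_1,\dots,J_r\in\mathcal J}\pE\Big[\prod_{i=1}^r\phi_{J_i}^{b-1}\Big]\prod_{i=1}^rz_{J_i}.
\end{equation}

\begin{lemma}\label{lem:jensen}
$\pE\,\Psi^r\le\dfrac1{2Y}\sum_{w\in W}f(H_w)$.
\end{lemma}
\begin{proof}
The definitions give $\Psi=\sum_w\mu_wh_{H_w}$. By convexity and (F3), the form $\alpha^r-\psi^r-r\psi^{r-1}(\alpha-\psi)$ is a sum of squares. Substitute $\psi=\Psi$. Add up the instances $\alpha=h_{H_w}$ with weights $\mu_w$, and the instance $\alpha=0$ with weight $1-\sum_w\mu_w$. The last terms cancel, and \eqref{eq:mu} yields $\Psi^r\preceq\sum_w\mu_wh_{H_w}^r$. Now use $\mu_w\preceq1/(2Y)$.\qed
\end{proof}

It remains to bound the two quantities in Lemma~\ref{lem:sample}. Put $\Lambda=n^{t/(b-1)}$. By the choice of $b$, we have $\Lambda^r\le n^{\eta/4}$.

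\begin{lemma}\label{lem:coeff}
$\|f\|_1\le\Lambda^r\,\pE Z^r$.
\end{lemma}
\begin{proof}
Every real $\alpha$ satisfies $|\alpha|^{b-1}\le\Lambda\alpha^b+\Lambda^{1-b}$. Indeed, the first term suffices if $|\alpha|\ge1/\Lambda$, and the second suffices otherwise. Put $P_J=\Lambda\phi_J^b+n^{-t}$. Using (F3) and $|\mathcal J|\le n^t$, we get
\begin{equation}\label{eq:P}
\pm\phi_J^{b-1}\preceq P_J,\qquad0\preceq\sum_{J\in\mathcal J}P_J\preceq\Lambda Z .
\end{equation}
By \eqref{eq:expand} and (F2), $\|f\|_1\le\pE(\sum_JP_J)^r\le\Lambda^r\,\pE Z^r$.\qed
\end{proof}

\begin{lemma}\label{lem:mean}
$\E f(\xi)\le C\Lambda^r\,\pE Z^{r-m}$.
\end{lemma}
\begin{proof}
Call $(J_1,\dots,J_r)$ \emph{closed} if no vertex lies in $J_i$ for exactly one index $i$. The mean of $\prod_i\xi_{J_i}$ is zero unless the sequence is closed, and its absolute value is always at most $q^{-rt}$.

We claim that every closed sequence has a set $\mathcal D$ of $m$ indices with
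\begin{equation}\label{eq:drop}
\bigcup_{i\in\mathcal D}J_i\subseteq\bigcup_{i\notin\mathcal D}J_i .
\end{equation}
We mark indices as dropped or kept, maintaining that the kept sets cover the dropped ones. Take an unmarked index $i$. Suppose that a vertex $u\in J_i$ lies in no kept set. Then it lies in no dropped set either, so it lies in $J_{i'}$ for some unmarked $i'\ne i$, and we mark $i'$ as kept. Once $J_i$ is covered, we mark $i$ as dropped. This step marks at most $t+1$ indices. As $r=(t+1)m$, it can be performed $m$ times, which proves the claim.

For such a sequence, \eqref{eq:mu}, \eqref{eq:P} and (F2) give
\[
\Big|\pE\prod_{i=1}^r\phi_{J_i}^{b-1}\Big|\le q^{-t(b-1)m}\;\pE\prod_{i\notin\mathcal D}P_{J_i}.
\]
There are at most $2^r$ choices of $\mathcal D$. Given $\mathcal D$ and $(J_i)_{i\notin\mathcal D}$, condition \eqref{eq:drop} leaves at most $2^{rtm}$ choices for the other sets. Summing in \eqref{eq:expand}, we obtain $\E f(\xi)\le C\,\pE(\sum_JP_J)^{r-m}\le C\Lambda^r\,\pE Z^{r-m}$.\qed
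\end{proof}

\subsection{Combining the bounds}
\begin{proof}[of Proposition~\ref{prop:bias}]
By (F3), $Z^r\preceq2^r(1+\Psi^r)$. Lemmas~\ref{lem:sample}--\ref{lem:mean} therefore give
\[
\pE Z^r\le2^r+\frac{C\Lambda^r}{Y}\Big(\sqrt{|U|\log n}\;\pE Z^r+n^4\,\pE Z^{r-m}\Big).
\]
Recall that $Y\ge\sqrt{|U|}\,n^{\eta/2}$ and $\Lambda^r\le n^{\eta/4}$. So the coefficient of $\pE Z^r$ on the right is $o(1)$, and that of $\pE Z^{r-m}$ is $O(n^4)$. Also $\pE Z^{r-m}\ge1$, because $Z\succeq1$. Rearranging and using (F3),
\[
\pE Z^r\le n^5\,\pE Z^{r-m}\le n^5\,\big(\pE Z^r\big)^{1-m/r}.
\]
We conclude that $\pE\Psi\le\pE Z\le(\pE Z^r)^{1/r}\le n^{5/m}\le n^\eta$.\qed
\end{proof}

\section{Lower bounds}\label{sec:lower}
\begin{proof}[of Proposition~\ref{prop:lower}]
\emph{Part 1.} Add $k-\ell$ new vertices to the planted instance, and join them to all vertices. Let $F$ consist of the new edges, and let $S$ consist of the planted clique and the new vertices. A tuple whose first entry is an old vertex is free, so $\ell_t(S)\ge\ell$. Every $k$-clique contains at least $\ell$ old vertices.

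For the other two parts, note that the adversary can produce any graph $G$ in which $S$ is a clique, whatever $R$ is. It takes $F=G$ and deletes all other edges.

\emph{Part 2.} Let $G_0$ be a graph on $N$ vertices. Form a graph on $[N]\times[t]$ by joining $(u,i)$ to $(v,j)$ when $uv\in G_0$ and $i\ne j$. Replace each vertex by a clique of size $N^4$, and each edge by a complete bipartite graph. The result $G$ has $n=tN^5$ vertices. It has a clique $S$ of size $k=tN^4$ if and only if $G_0$ has a $t$-clique.

Such an $S$ consists of $t$ of the replacement cliques, and a tuple that meets all $t$ of them is free. Hence $\ell_t(S)\ge t^{-t}k\ge n^{3/4}$ once $N$ is large in terms of $t$, which we can arrange by adding isolated vertices to $G_0$. Under the Exponential Time Hypothesis, the existence of a $t$-clique cannot be decided in time $f(t)N^{o(t)}$ \cite{CHKX}.

\emph{Part 3.} Let $\pi$ be a prime, and equip $\mathbb F_\pi^{2d}$ with a nondegenerate alternating form. Take the vertex set $\mathbb F_\pi^{2d}\times[\pi^{2d}]$, so that $n=\pi^{4d}$. Join two distinct vertices when their first coordinates are orthogonal.

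Each subspace $L$ with $L=L^\perp$ gives a clique $S=L\times[\pi^{2d}]$ of size $k=\pi^{3d}$. A vector outside $L$ is orthogonal to exactly a $1/\pi$ fraction of $L$. So $S$ is maximal, and each outside vertex has $k/\pi=k^{1-1/(3d)}$ neighbours in it. In a symplectic basis, the graph of every symmetric $d\times d$ matrix is such a subspace. Hence there are at least $\pi^{d(d+1)/2}\ge n^{d/8}$ of them.

The adversary picks $L$ uniformly at random. The graph $G$ does not depend on this choice, so a list of $s$ cliques includes $S$ with probability at most $s\,n^{-d/8}$.\qed
\end{proof}
\end{document}
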